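\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{assum}{A\hspace{-2pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bA}{\bar A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^\star}
\newcommand{\boot}{\mathsf{b}}
\newcommand{\rc}{\rho^{\mathrm{Conv}}}

\title{A Short Proof of the Berry--Esseen and Bootstrap Bounds\\
for Linear Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main results of Butyrin, Moulines, Naumov, Samsonov, Shao and Zhang (2025) on Polyak--Ruppert averaged linear stochastic approximation: Gaussian approximation at rate up to $n^{-1/3}$ in convex distance, and validity of the multiplier bootstrap at a rate approaching $n^{-1/2}$. The bounds are non-asymptotic and explicit in the dimension, and the bootstrap weights need only three moments. The iterates are affine in each observation and in each weight. As a result, the nonlinear terms of the Shao--Zhang inequality are dominated by a single second moment, computed for the same algorithm with its noise multiplied by $\sqrt2$. In that moment the centered bootstrap weights can be replaced by random signs. One scalar recursion then completes both proofs.
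\end{abstract}

\section{Introduction}

Linear stochastic approximation (LSA) solves a system $\bA\ts=\bar b$ in $\R^d$ from independent unbiased observations $(A_k,b_k)$ of $(\bA,\bar b)$. From a deterministic point $\theta_0$ one computes
\begin{equation}\label{eq:lsa}
\theta_k=\theta_{k-1}-\alpha_k(A_k\theta_{k-1}-b_k),\qquad
\bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k .
\end{equation}
For steps of order $k^{-\gamma}$ with $1/2<\gamma<1$, the error $T_n=\sqrt n(\bar\theta_n-\ts)$ has a Gaussian limit $\N(0,\Sigma_\infty)$ \cite{PJ}. Confidence sets for $\ts$ call for a rate in this limit theorem, and for an approximation of the law of $T_n$ that does not use the unknown $\Sigma_\infty$.

Butyrin et al.\ \cite[Theorems 2--4]{B25} provide both. In convex distance, $T_n$ is within $O(n^{-\gamma/2})$ of a Gaussian law $\N(0,\Sigma_n)$ and within $O(n^{-\gamma/2}+n^{\gamma-1})$ of its limit. With high probability, the multiplier bootstrap reproduces its law with error $n^{-\gamma/2}$ up to logarithms. Their proof starts from a general inequality of Shao and Zhang \cite{SZ}, and the work lies in estimating its right-hand side. This is done with stability bounds for random matrix products, a second-order perturbation expansion, and coupled trajectories in which one observation is resampled. The analysis is then repeated conditionally on the data, with five high-probability events and a blocking argument.

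We start from the same inequality and need none of these steps. The contributions are the following.
\begin{itemize}
\item If the remainder $D(Y)$ of a statistic is affine in each of its centered inputs, then all nonlinear terms in the Shao--Zhang inequality are controlled by $\E\|D(\sqrt2\,Y)\|^2$ (Proposition~\ref{prop:amp}). No trajectory has to be compared with a resampled copy.
\item This moment depends on the inputs only through their covariances. Unbounded bootstrap weights can therefore be replaced in it by bounded ones, with no error. The bootstrap remainder is then covered by the same moment bound as the original remainder (Proposition~\ref{prop:mom}).
\item The moment bound and the deterministic estimates, including the bound on $\Sigma_n-\Sigma_\infty$, each follow by summing a one-step inequality.
\end{itemize}
Theorems~\ref{th:gar}, \ref{th:clt} and \ref{th:boot} below recover Theorems 2, 3 and 4 of \cite{B25} under weaker assumptions. One exponent in the first two of those statements is misprinted, as explained in Remark~\ref{rem:misprint}.

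\medskip\noindent\textbf{Notations.}
The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L^p}=(\E\|\xi\|^p)^{1/p}$. For $Q\succ0$, $\|B\|_Q=\|Q^{1/2}BQ^{-1/2}\|$ and $\kappa_Q$ is the condition number of $Q$. The convex distance $\rc(\mu,\nu)$ is the supremum of $|\mu(C)-\nu(C)|$ over convex Borel sets $C\subset\R^d$; a random vector may stand for its law. We write $\lesssim$ for an inequality up to an \emph{absolute} constant. A map $D(y_1,\dots,y_n)$ is \emph{multi-affine} if it is affine in each vector $y_k$ when the others are fixed.

\section{Related works}

\textbf{Earlier proofs.}
Shao and Zhang \cite{SZ} applied their inequality to averaged stochastic gradient descent (SGD). It gave the rate $n^{-1/4}$ for LSA in \cite{S24}, the rate $n^{-1/3}$ for temporal difference learning in \cite{Wu}, and then the results of \cite{B25}. Cai, Yang and Zhang \cite{CYZ} improved its dependence on the dimension and revisited temporal difference learning. In all these works one has to estimate how the remainder changes when one observation is replaced.

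Butyrin, Moulines, Naumov and Samsonov \cite{B26} recently sharpened $n^{-\gamma/2}$ to $n^{-1/2}$, for a fixed model and schedule and all sufficiently large $n$. They restart the recursion at time $\sqrt n$, carry the perturbation expansion to order $15$, and bound first and second replacement differences. We do not recover that sharper rate. Their bootstrap theorem assumes bounded weights, as does the one for SGD in \cite{Sh}, so neither contains \cite[Theorem 4]{B25}.

\medskip\noindent\textbf{Origin of the ingredients.}
The decomposition \eqref{eq:dec} goes back to Polyak and Juditsky \cite{PJ} and is used in \cite{SZ,Wu,B26}. The order $n^{\gamma-1}$ of $\Sigma_n-\Sigma_\infty$ is known from \cite{Wu,B25}. The bootstrap procedure is due to Fang, Xu and Yang \cite{FXY}. Regarding the bootstrap trajectory as a stochastic approximation under the joint law of data and weights is not new \cite{FXY,Sh,B26}. Comparing the two laws through $\N(0,\Sigma_n)$ is the strategy of \cite{Sh,B25}. Lemma~\ref{lem:smooth} is the classical smoothness inequality for $L^p$ \cite{Pin,Rio}; its matrix version is applied step by step to random products in \cite{HNTW,DMNS}.

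Proposition~\ref{prop:amp} rests on the Hoeffding--Efron--Stein decomposition \cite{ES}. Rescaling the inputs of a multi-affine polynomial is the noise operator of Boolean analysis \cite{OD}. The invariance of its second moment under a change of input law is standard there, see \cite{MOO}. What we add is the use of these two facts to remove both the resampling estimates and the conditional stability analysis. We have not found this in earlier work on stochastic approximation.

\section{Main results}\label{sec:main}

Put $\tilde A_k=A_k-\bA$ and $\eps_k=A_k\ts-b_k$. The first two assumptions are those of \cite{B25}.

\begin{assum}\label{a:iid}
The pairs $(A_k,b_k)$, $k\ge1$, are i.i.d.\ with mean $(\bA,\bar b)$.
\end{assum}

\begin{assum}\label{a:noise}
The matrix $-\bA$ is Hurwitz, $\|A_k\|\vee\|\tilde A_k\|\le C_A<\infty$, $\|\eps_k\|\le\|\eps\|_\infty<\infty$, and $\Sigma_\eps=\E[\eps_1\eps_1^\top]\succ0$.
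\end{assum}

Fix a matrix $Q\succ0$ and numbers $a,\alpha_\infty>0$ such that
\begin{equation}\label{eq:contr}
a\alpha_\infty\le\tfrac12,\qquad \|I-\alpha\bA\|_Q^2\le1-a\alpha\quad\text{for }0\le\alpha\le\alpha_\infty .
\end{equation}
These exist. Indeed, for $P\succ0$ the Lyapunov equation $\bA^\top Q+Q\bA=P$ has a solution $Q\succ0$. With $a=\lambda_{\min}(P)/(2\|Q\|)$, expanding the square gives $\|I-\alpha\bA\|_Q^2\le1-2a\alpha+\alpha^2\|\bA\|_Q^2$.

\begin{assum}\label{a:step}
For $k\ge0$, $\alpha_k=c_0(k+k_0)^{-\gamma}$ with $1/2<\gamma<1$ and $0<c_0\le\alpha_\infty$. Moreover, $n\ge k_0\ge(16/(ac_0))^{1/(1-\gamma)}$.
\end{assum}

In particular $n\ge k_0\ge32^2$ and $\alpha_k\le c_0$. Let $\Sigma_\infty=\bA^{-1}\Sigma_\eps\bA^{-\top}$ and $\lambda=\lambda_{\min}(\Sigma_\infty)$. The bounds are expressed through
\begin{gather*}
L=\frac{\sqrt{\kappa_Q}\,\|\eps\|_\infty}{a\sqrt\lambda},\qquad
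L_A=C_A\sqrt{\frac{\kappa_Qc_0}{a(1-\gamma)}},\qquad
L_0=\frac{\sqrt{\kappa_Q}\,\|\theta_0-\ts\|}{a\alpha_0\sqrt\lambda},\\
r_n(p)=\frac{p\,LL_A}{n^{\gamma/2}}+\frac{L_0}{\sqrt n},\qquad
K(q)=\begin{cases}1,&2q\alpha_0\le a,\\
(2qc_0/a)^{1/2}\exp\{qc_0^2/(2\gamma-1)\},&\text{otherwise.}\end{cases}
\end{gather*}
The nondecreasing factor $K$ serves only to allow large initial steps.

\medskip\noindent\textbf{Choice of coordinates.}
It is enough to prove the theorems for $Q=I$. To see this, scale $Q$ so that $\lambda_{\min}(Q)=1$, and replace $(\theta_k,A_k,b_k)$ by $(Q^{1/2}\theta_k,\,Q^{1/2}A_kQ^{-1/2},\,Q^{1/2}b_k)$. The recursions \eqref{eq:lsa} and \eqref{eq:boot} keep their form, convex distances are unchanged, and \eqref{eq:contr} now holds with $Q=I$. The quantities $C_A^2$, $\|\eps\|_\infty^2$, $\|\theta_0-\ts\|^2$ and $\|\Sigma_\infty\|_F$ grow by a factor of at most $\kappa_Q$, and $\lambda$ does not decrease. These are the factors $\kappa_Q$ in our statements.

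\subsection{Moment bound for the nonlinear remainder}\label{sec:mom}

For $0\le k\le n$ define the averaging weights and the associated covariance by
\[
Q_k=\alpha_k\sum_{j=k}^{n-1}\prod_{\ell=k+1}^{j}(I-\alpha_\ell\bA),\qquad
\Sigma_n=\frac1n\sum_{k=1}^{n}Q_k\Sigma_\eps Q_k^\top .
\]
Thus $Q_n=0$ and
\begin{equation}\label{eq:Qrec}
\frac{Q_{k-1}}{\alpha_{k-1}}=I+\frac{Q_k}{\alpha_k}(I-\alpha_k\bA),\qquad1\le k\le n .
\end{equation}

\begin{lemma}\label{lem:Q}
Assume A\ref{a:iid}--A\ref{a:step} and $Q=I$. Then
\[
\|Q_k\|\le\frac4a,\qquad \Sigma_n\succeq\frac\lambda4I,\qquad
\|\Sigma_n-\Sigma_\infty\|_F\le\frac{24\,\|\Sigma_\infty\|_F}{ac_0\,n^{1-\gamma}} .
\]
\end{lemma}

We will run the algorithm with several different noises, so we treat the noise as a variable. For $y=(y_1,\dots,y_n)$ with $y_k=(B_k,e_k)\in\R^{d\times d}\times\R^d$, set
\begin{equation}\label{eq:x}
x_0=\theta_0-\ts,\qquad x_k=(I-\alpha_k\bA)x_{k-1}-\alpha_k(B_kx_{k-1}+e_k).
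\end{equation}
Multiplying by $Q_k/\alpha_k$ and using \eqref{eq:Qrec} gives
\[
x_{k-1}=\frac{Q_{k-1}x_{k-1}}{\alpha_{k-1}}-\frac{Q_kx_k}{\alpha_k}-Q_k(B_kx_{k-1}+e_k).
\]
Summing over $k$, we obtain
\begin{equation}\label{eq:dec}
\frac1{\sqrt n}\sum_{k=0}^{n-1}x_k=-\frac1{\sqrt n}\sum_{k=1}^nQ_ke_k+R(y),\qquad
R(y)=\frac1{\sqrt n}\Bigl(\frac{Q_0x_0}{\alpha_0}-\sum_{k=1}^nQ_kB_kx_{k-1}\Bigr).
\end{equation}
By induction, $x_k$ is a multi-affine function of $y_1,\dots,y_k$. Hence \emph{$R$ is multi-affine}. For the true noise $X_k=(\tilde A_k,\eps_k)$ we have $x_k=\theta_k-\ts$, and the left-hand side of \eqref{eq:dec} is $T_n$.

\begin{proposition}\label{prop:mom}
Assume A\ref{a:iid}--A\ref{a:step} and $Q=I$. Let $p\ge2$ and $t\ge1$. Let $Y_k=(B_k,e_k)$ be independent and centered, with $\|B_k\|\le tC_A$ and $\|e_k\|\le t\|\eps\|_\infty$. Then, with $q=(p-1)t^2C_A^2$,
\[
\|R(Y)\|_{L^p}\le16\,t^2K(q)\sqrt\lambda\;r_n(p).
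\]
\end{proposition}

\subsection{Gaussian approximation for the averaged iterates}\label{sec:gar}

Apart from textbook inequalities, the three theorems use a single external result, which holds for arbitrary functions of independent variables.

\medskip\noindent\textbf{The Shao--Zhang inequality} \cite[Theorem 2.1 and Remark 2.1]{SZ}.
Let $Y_1,\dots,Y_n$ be independent. Let $\xi_k=h_k(Y_k)\in\R^d$ be centered with $\sum_k\E[\xi_k\xi_k^\top]=I$, and put $W=\sum_k\xi_k$. Let $D$ and $D^{(k)}$ be measurable $\R^d$-valued functions of $(Y_j)_{j\le n}$ and of $(Y_j)_{j\ne k}$, respectively. Then
\begin{equation}\label{eq:SZ}
\rc(W+D,\N(0,I))\le259\sqrt d\sum_k\E\|\xi_k\|^3+2\E\bigl[\|W\|\|D\|\bigr]+2\sum_k\E\bigl[\|\xi_k\|\|D-D^{(k)}\|\bigr].
\end{equation}
For a multi-affine remainder, the last two terms reduce to one second moment.

\begin{proposition}\label{prop:amp}
Let $Y_1,\dots,Y_n$ be independent centered random vectors with finite third moments, and let $D$ be a multi-affine map with values in $\R^d$. Let $\xi_k\in\R^d$ be a linear function of $Y_k$, and suppose that $\Sigma=\sum_k\E[\xi_k\xi_k^\top]\succeq\mu I$ with $\mu>0$. Then
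\[
\rc\Bigl(\sum_k\xi_k+D(Y),\,\N(0,\Sigma)\Bigr)\le259\sqrt d\sum_k\E\|\Sigma^{-1/2}\xi_k\|^3+\sqrt{\frac{8d}\mu}\;\|D(\sqrt2\,Y)\|_{L^2}.
\]
Moreover, $\|D(\sqrt2\,Y)\|_{L^2}$ depends on the laws of the $Y_k$ only through their covariance matrices.
\end{proposition}

Combining the two propositions gives the following bounds.

\begin{theorem}\label{th:gar}
Assume A\ref{a:iid}--A\ref{a:step} and put $K_*=K(2\kappa_QC_A^2)$. Then
\[
\rc(T_n,\N(0,\Sigma_n))\lesssim\frac{d^{3/2}L}{\sqrt n}+K_*\sqrt d\,\Bigl(\frac{LL_A}{n^{\gamma/2}}+\frac{L_0}{\sqrt n}\Bigr).
\]
\end{theorem}

\begin{theorem}\label{th:clt}
Assume A\ref{a:iid}--A\ref{a:step}. Then
\[
\rc(T_n,\N(0,\Sigma_\infty))\lesssim\frac{d^{3/2}L}{\sqrt n}+K_*\sqrt d\,\Bigl(\frac{LL_A}{n^{\gamma/2}}+\frac{L_0}{\sqrt n}\Bigr)+\frac{\kappa_Q\|\Sigma_\infty\|_F}{ac_0\lambda\,n^{1-\gamma}} .
\]
For $\gamma=2/3$ the right-hand side is of order $n^{-1/3}$.
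\end{theorem}

\paragraph{Discussion.}
Assumption A\ref{a:step} is contained in A3 and A4 of \cite{B25}. We need neither their second lower bound on $k_0$ nor their second lower bound on $n$. The former implies $4\kappa_QC_A^2\alpha_0\le ac_0^2$, so under their assumptions $K_*=1$ whenever $c_0\le1$. In all cases $K_*$ is bounded in terms of $a$, $c_0$, $\gamma$ and $\kappa_QC_A^2$ alone.

In the scaling of \cite[Remark 3]{B25}, where $\|\eps\|_\infty$ is of order $\sqrt d$, Theorem~\ref{th:gar} gives $d^2n^{-1/2}+d\,n^{-\gamma/2}$ apart from the initial error. The bound stated there is $d^2n^{-1/2}+d^{3/2}n^{-\gamma/2}+d\varphi_n$. The term $\varphi_n$ comes from the perturbation expansion and does not arise here.

\begin{remark}\label{rem:misprint}
Theorems 2 and 3 of \cite{B25} display the initial error as $\|\theta_0-\ts\|/n$, with constants that do not involve $\theta_0$. The proof given there yields $\|\theta_0-\ts\|/\sqrt n$, as does ours, and the printed exponent cannot hold. Take $d=1$, $A_k=1$, $b_k=\pm1$ with equal probabilities, $c_0\le1/2$ and $\theta_0=n^{3/4}$. By \eqref{eq:dec}, $T_n$ has bounded variance $\Sigma_n$ and mean $Q_0\theta_0/(\alpha_0\sqrt n)\ge n^{1/4}$. Both convex distances then tend to $1$, while the printed bounds tend to $0$. For fixed $\theta_0$ the misprint does not affect the rates.
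\end{remark}

\section{Multiplier bootstrap for LSA}\label{sec:boot}

Let $w_1,w_2,\dots$ be i.i.d.\ and independent of the data, with $\E w_1=1$, $\operatorname{Var}w_1=1$ and $m_3=\E|w_1-1|^3<\infty$. The weights may be unbounded and may take negative values. The bootstrap trajectory of \cite{FXY} is
\begin{equation}\label{eq:boot}
\theta_0^\boot=\theta_0,\qquad
\theta^\boot_k=\theta^\boot_{k-1}-\alpha_kw_k(A_k\theta^\boot_{k-1}-b_k),\qquad
\bar\theta_n^\boot=\frac1n\sum_{k=0}^{n-1}\theta_k^\boot .
\end{equation}
Put $T_n^\boot=\sqrt n(\bar\theta_n^\boot-\bar\theta_n)$. We write $\mathbb P^\boot$ and $\E^\boot$ for probability and expectation given the data.

\begin{assum}\label{a:boot}
The offset $k_0$ is large enough that $12\,\kappa_QC_A^2\,\alpha_0\log(2n)\le a$.
\end{assum}

\begin{theorem}\label{th:boot}
Assume A\ref{a:iid}--A\ref{a:boot}. With probability at least $1-1/n$,
\[
\sup_{C\ \mathrm{convex}}\bigl|\mathbb P^\boot(T_n^\boot\in C)-\mathbb P(T_n\in C)\bigr|
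\lesssim\frac{m_3d^{3/2}L+L^2\sqrt{\log n}+\sqrt d\,L_0}{\sqrt n}+\frac{\sqrt d\,LL_A\log n}{n^{\gamma/2}} .
\]
\end{theorem}

\paragraph{Discussion.}
Assumption A5 of \cite{B25} requires, among other things, $\alpha_0\le\alpha_\infty/h(n)$ for a block length $h(n)\ge64\kappa_QC_A^2a^{-2}\log^2(2n)$. Since $a\alpha_\infty\le1/2$, this gives $128\,\kappa_QC_A^2\alpha_0\log^2(2n)\le a$, which implies A\ref{a:boot}. Theorem~\ref{th:boot} therefore applies whenever \cite[Theorem 4]{B25} does. It needs $k_0^\gamma$ of order $\log n$ only, in place of $\log^2n$. In both theorems the coefficient of the initial error is proportional to $k_0^\gamma$.

When $\|\eps\|_\infty$ is of order $\sqrt d$, the remaining terms are of order $(d^2+d\sqrt{\log n})\,n^{-1/2}+d\,n^{-\gamma/2}\log n$. This is at most the order stated in \cite[Remark 4]{B25}.

\section{Proofs}

Throughout the proofs $Q=I$, so $\|I-\alpha_k\bA\|\le1-a\alpha_k/2$. The mean value theorem and A\ref{a:step} give
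\begin{equation}\label{eq:steps}
0\le\delta_k:=\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\le\frac{k_0^{\gamma-1}}{c_0}\le\frac a{16},\qquad
\tau:=\frac4{an\alpha_n}\le\frac8{ac_0n^{1-\gamma}}\le\frac12 .
\end{equation}
Two standard inequalities, Lemmas~\ref{lem:smooth} and \ref{lem:gauss}, are proved in Section~\ref{sec:tech}.

\subsection{Proofs of Section~\ref{sec:mom}}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
Put $E_k=Q_k\bA-I$, so that $E_n=-I$. Multiplying \eqref{eq:Qrec} by $\bA$ gives
\[
\frac{E_{k-1}}{\alpha_{k-1}}=\frac{E_k}{\alpha_k}(I-\alpha_k\bA)+\delta_kI,
\qquad\text{hence}\qquad
\frac{\|E_{k-1}\|}{\alpha_{k-1}}\le\Bigl(\frac1{\alpha_k}-\frac a2\Bigr)\|E_k\|+\delta_k .
\]
If $\|E_k\|\le1$, the right-hand side is at most $1/\alpha_{k-1}+2\delta_k-a/2\le1/\alpha_{k-1}$. Thus $\|E_k\|\le1$ for all $k$, by backward induction. Summing the same inequality over $1\le k\le n$ gives $\frac a2\sum_k\|E_k\|\le2/\alpha_n$, that is, $\frac1n\sum_{k=1}^n\|E_k\|\le\tau$.

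Since $\alpha_0\|\bA x\|\ge\|x\|-\|(I-\alpha_0\bA)x\|\ge a\alpha_0\|x\|/2$, we have $\|\bA^{-1}\|\le2/a$. Therefore $\|Q_k\|=\|(I+E_k)\bA^{-1}\|\le4/a$. Finally, $\Sigma_n=\frac1n\sum_{k=1}^n(I+E_k)\Sigma_\infty(I+E_k)^\top$. This gives $\|\Sigma_n-\Sigma_\infty\|_F\le3\tau\|\Sigma_\infty\|_F$ and
\[
\lambda_{\min}(\Sigma_n)\ge\frac\lambda n\sum_{k=1}^n(1-\|E_k\|)^2\ge\lambda(1-\tau)^2\ge\frac\lambda4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mom}]
Put $u_k=\|x_k\|_{L^p}^2$ and $s=(p-1)t^2\|\eps\|_\infty^2$. In \eqref{eq:x}, the term $B_kx_{k-1}+e_k$ is centered given $Y_1,\dots,Y_{k-1}$. Lemma~\ref{lem:smooth}, \eqref{eq:contr} and the inequality $(f+g)^2\le\frac32f^2+3g^2$ give
\begin{equation}\label{eq:u}
u_k\le\bigl(1-a\alpha_k+\tfrac32q\alpha_k^2\bigr)u_{k-1}+3s\alpha_k^2 .
\end{equation}
Suppose first that $2q\alpha_0\le a$. The bracket is then at most $1-a\alpha_k/4$. Divide by $\alpha_k$, use $\delta_k\le a/16$, and sum over $k$:
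\begin{equation}\label{eq:usum}
\frac{u_k}{\alpha_k}\le\frac{u_{k-1}}{\alpha_{k-1}}-\frac{3a}{16}u_{k-1}+3s\alpha_k,
\qquad\text{hence}\qquad
\frac{3a}{16}\sum_{k=1}^nu_{k-1}\le\frac{u_0}{\alpha_0}+3s\sum_{k=1}^n\alpha_k .
\end{equation}
The vectors $Q_kB_kx_{k-1}$ are martingale differences. Applying Lemma~\ref{lem:smooth} to their partial sums, with $\|Q_k\|\le4/a$, we get
\[
\Bigl\|\sum_{k=1}^nQ_kB_kx_{k-1}\Bigr\|_{L^p}^2\le\frac{16q}{a^2}\sum_{k=1}^nu_{k-1}
\le\frac{128}3\cdot\frac{2q\alpha_0}a\cdot\frac{\|x_0\|^2}{a^2\alpha_0^2}+\frac{256\,qs}{a^3}\sum_{k=1}^n\alpha_k .
\]
Also $\|Q_0x_0\|\le4\|x_0\|/a$ and $\sum_{k=1}^n\alpha_k\le c_0n^{1-\gamma}/(1-\gamma)$. Substituting in \eqref{eq:dec} proves the claim in this case:
\[
\|R(Y)\|_{L^p}\le\sqrt\lambda\,\Bigl(\frac{11L_0}{\sqrt n}+\frac{16(p-1)t^2LL_A}{n^{\gamma/2}}\Bigr).
\]

If $2q\alpha_0>a$, bound the bracket in \eqref{eq:u} by $(1-a\alpha_k/4)\exp(2q\alpha_k^2)$, which is valid because $a\alpha_k\le1/2$. Then \eqref{eq:usum} holds with $u_k\exp(-2q\sum_{j=1}^k\alpha_j^2)$ in place of $u_k$. Since $\sum_{j\ge1}\alpha_j^2\le c_0^2/(2\gamma-1)$, the same computation gives the last display with the additional factor $K(q)$.
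\end{proof}

\begin{remark}
The case $t=1$ also gives a moment bound of the form \cite[Theorem 1]{B25}, which is not used below. By \cite[Theorem 4.1]{Pin}, independent centered vectors with $\|\xi_k\|\le M$ satisfy $\|\sum_k\xi_k\|_{L^p}\lesssim(p\sum_k\E\|\xi_k\|^2)^{1/2}+pM$. Applying this to the linear term of \eqref{eq:dec} yields
\[
\|T_n\|_{L^p}\lesssim\sqrt{p\operatorname{Tr}\Sigma_n}+\sqrt\lambda\,\bigl\{pL/\sqrt n+K(p\kappa_QC_A^2)\,r_n(p)\bigr\}.
\]
This holds for general $Q$, because the bounds on $\|R\|$ and $\|Q_k\eps_k\|$ carry over to the original coordinates through $\|x\|\le\|Q^{1/2}x\|$.
\end{remark}

\subsection{Proofs of Section~\ref{sec:gar}}

\begin{proof}[Proof of Proposition~\ref{prop:amp}]
Expand $D=\sum_{S\subset\{1,\dots,n\}}D_S$, where $D_S$ is linear in each $y_k$ with $k\in S$ and does not depend on the other variables. If $k$ belongs to exactly one of $S$ and $S'$, then $\langle D_S(Y),D_{S'}(Y)\rangle$ is linear in $Y_k$ and has mean zero. So the vectors $D_S(Y)$ are orthogonal in $L^2$.

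Let $D^{(k)}$ be $D(Y)$ with $Y_k$ replaced by $0$. Then $D(Y)-D^{(k)}=\sum_{S\ni k}D_S(Y)$, and therefore
\begin{equation}\label{eq:key}
\begin{split}
\E\|D(Y)\|^2+\sum_k\E\|D(Y)-D^{(k)}\|^2&=\sum_S(1+|S|)\,\E\|D_S(Y)\|^2\\
&\le\sum_S2^{|S|}\,\E\|D_S(Y)\|^2=\E\|D(\sqrt2\,Y)\|^2 .
\end{split}
\end{equation}
Apply \eqref{eq:SZ} to $\Sigma^{-1/2}\xi_k$, $\Sigma^{-1/2}D(Y)$ and $\Sigma^{-1/2}D^{(k)}$. Here $\E\|W\|^2+\sum_k\E\|\Sigma^{-1/2}\xi_k\|^2=2d$. By the Cauchy--Schwarz inequality and \eqref{eq:key}, the last two terms of \eqref{eq:SZ} add up to at most $2\sqrt{2d}\,\mu^{-1/2}\|D(\sqrt2\,Y)\|_{L^2}$.

For the last assertion, note that $\|D_S(Y)\|^2$ is a quadratic form in each $Y_k$, $k\in S$. By independence, its mean is determined by the covariance matrices of the $Y_k$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:gar} and \ref{th:clt}]
By \eqref{eq:dec}, $T_n=\sum_k\xi_k+R(X)$ with $\xi_k=-n^{-1/2}Q_k\eps_k$. Apply Proposition~\ref{prop:amp} with $\Sigma=\Sigma_n$ and $\mu=\lambda/4$. Lemma~\ref{lem:Q} gives $\|\Sigma_n^{-1/2}\xi_k\|\le8L/\sqrt n$. The second moments of these vectors sum to $d$, so their third moments sum to at most $8dL/\sqrt n$. Proposition~\ref{prop:mom} with $p=2$ and $t=\sqrt2$ gives
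\[
\|R(\sqrt2\,X)\|_{L^2}\le32K_*\sqrt\lambda\,r_n(2).
\]
This proves Theorem~\ref{th:gar}. Theorem~\ref{th:clt} follows by the triangle inequality, Lemma~\ref{lem:gauss} and the last bound of Lemma~\ref{lem:Q}.
\end{proof}

\subsection{Proofs of Section~\ref{sec:boot}}

\begin{proof}[Proof of Theorem~\ref{th:boot}]
For $z\in\R^n$ define the noise sequence $X(z)$ by
\[
X_k(z)=\bigl(\tilde A_k+z_kA_k,\ (1+z_k)\eps_k\bigr),
\]
and put $v_k=w_k-1$. Then $\theta_k^\boot-\ts$ solves \eqref{eq:x} with $y=X(v)$, while $\theta_k-\ts$ solves it with $y=X(0)$. Subtracting the two instances of \eqref{eq:dec} gives
\begin{equation}\label{eq:bdec}
T_n^\boot=\sum_{k=1}^nv_kg_k+D(v),\qquad g_k=-\frac{Q_k\eps_k}{\sqrt n},\qquad D(z)=R(X(z))-R(X(0)).
\end{equation}
Given the data, $D$ is multi-affine and the linear term has covariance $\Sigma_n^\boot=\sum_kg_kg_k^\top$. Let $p=\log(2n)\ge2$. We bound the $p$-th moments of two functions of the data,
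\[
V=\bigl(\E^\boot\|D(\sqrt2\,v)\|^2\bigr)^{1/2},\qquad U=\|\Sigma_n^\boot-\Sigma_n\|_F .
\]

\emph{The remainder.} Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of everything else. They have the same mean and variance as the $v_k$. By the last assertion of Proposition~\ref{prop:amp},
\[
V^2=\E^\boot\|D(\sqrt2\,\sigma)\|^2 .
\]
Under the joint law of data and signs, the pairs $X_k(\sqrt2\,\sigma)$ are independent and centered. They satisfy the bounds of Proposition~\ref{prop:mom} with $t=1+\sqrt2$, and so do the pairs $X_k(0)$. Since $t^2<6$, A\ref{a:boot} gives $K(q)=1$. By the conditional Jensen inequality,
\[
\|V\|_{L^p}\le\|D(\sqrt2\,\sigma)\|_{L^p}\le\|R(X(\sqrt2\,\sigma))\|_{L^p}+\|R(X(0))\|_{L^p}\lesssim\sqrt\lambda\,r_n(p).
\]

\emph{The covariance.} By Lemma~\ref{lem:Q}, $\|g_k\|^2\le16\lambda L^2/n$. Thus $\Sigma_n^\boot-\Sigma_n$ is a sum of $n$ independent centered matrices, each of Frobenius norm at most $32\lambda L^2/n$. Lemma~\ref{lem:smooth}, applied to the partial sums in the Frobenius norm, gives $\|U\|_{L^p}\le32\lambda L^2\sqrt{p/n}$.

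\emph{Conclusion.} By Markov's inequality, each of $U$ and $V$ exceeds $\mathrm e$ times its $L^p$ norm with probability at most $\mathrm e^{-p}=1/(2n)$. So, with probability at least $1-1/n$,
\begin{equation}\label{eq:good}
U/\lambda\lesssim L^2\sqrt{p/n},\qquad V/\sqrt\lambda\lesssim r_n(p).
\end{equation}
Fix data for which \eqref{eq:good} holds. If $U>\lambda/8$, then $1\lesssim L^2\sqrt{p/n}$ and the claimed bound is trivial. Otherwise $\Sigma_n^\boot\succeq(\lambda/8)I$ by Lemma~\ref{lem:Q}. The vectors $(\Sigma_n^\boot)^{-1/2}g_k$ then have norm at most $12L/\sqrt n$, and their squared norms sum to $d$. Proposition~\ref{prop:amp}, applied to \eqref{eq:bdec} under $\mathbb P^\boot$, gives
\[
\rc\bigl(\mathbb P^\boot(T_n^\boot\in\cdot\,),\,\N(0,\Sigma_n^\boot)\bigr)\lesssim\frac{m_3d^{3/2}L}{\sqrt n}+\sqrt{\frac d\lambda}\,V .
\]
Lemma~\ref{lem:gauss} gives $\rc(\N(0,\Sigma_n^\boot),\N(0,\Sigma_n))\le8U/\lambda$. Theorem~\ref{th:gar} bounds $\rc(\N(0,\Sigma_n),T_n)$, with $K_*=1$ by A\ref{a:boot}. Adding these three bounds, and using \eqref{eq:good} and $m_3\ge1$, completes the proof.
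\end{proof}

\subsection{Technical lemmas}\label{sec:tech}

\begin{lemma}[see \cite{Pin,Rio}]\label{lem:smooth}
Let $p\ge2$, and let $\xi,\zeta$ be bounded random vectors in a Euclidean space with $\E[\zeta\mid\xi]=0$. Then $\|\xi+\zeta\|_{L^p}^2\le\|\xi\|_{L^p}^2+(p-1)\|\zeta\|_{L^p}^2$.
\end{lemma}

\begin{proof}
The claim is clear if $\xi=0$ almost surely. Otherwise $\phi(r)=\E\|\xi+r\zeta\|^p$ is convex and $C^2$, with $\phi(0)>0$ and $\phi'(0)=0$, so $\phi>0$. By H\"older's inequality,
\[
\phi''(r)\le p(p-1)\,\E\bigl[\|\xi+r\zeta\|^{p-2}\|\zeta\|^2\bigr]\le p(p-1)\,\phi(r)^{1-2/p}\|\zeta\|_{L^p}^2 .
\]
Hence $(\phi^{2/p})''\le\frac2p\phi^{2/p-1}\phi''\le2(p-1)\|\zeta\|_{L^p}^2$. Apply Taylor's formula to $\phi^{2/p}$ on $[0,1]$.
\end{proof}

\begin{lemma}[see \cite{DMR}]\label{lem:gauss}
If $\Sigma\succeq\mu I$ with $\mu>0$ and $\Sigma'\succeq0$, then $\rc(\N(0,\Sigma'),\N(0,\Sigma))\le2\|\Sigma'-\Sigma\|_F/\mu$.
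\end{lemma}

\begin{proof}
Let $h=\|\Sigma'-\Sigma\|_F/\mu$. We may assume $h\le1/2$. The eigenvalues $1+s_i$ of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ satisfy $\sum_is_i^2\le h^2$. The Kullback--Leibler divergence of $\N(0,\Sigma')$ from $\N(0,\Sigma)$ equals $\frac12\sum_i\{s_i-\log(1+s_i)\}\le h^2/2$. By Pinsker's inequality, the total variation distance is at most $h/2$.
\end{proof}

\section{Conclusion}

Given the Shao--Zhang inequality, the Gaussian and bootstrap approximation theorems of \cite{B25} reduce to the comparison \eqref{eq:key} and the scalar recursion \eqref{eq:u}. The law of the bootstrap weights enters only through the third moment of the linear term. The argument depends on linearity and independence, so it does not cover nonlinear SGD or Markov noise. It also stops at the size $n^{-\gamma/2}$ of the remainder. We do not know whether the rate $n^{-1/2}$ of \cite{B26} has a proof of comparable length.

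\end{document}
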